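\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\oa}{\overline a}
\newcommand{\orho}{\overline\rho}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}

\begin{document}
\title{SIR Epidemics With Discontinuous Health Costs and ICU Constraints: A Pooling Argument and Explicit Index Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the undiscounted problem of steering an ICU-constrained SIR epidemic to its safe zone with running cost $\lambda(s,i)a+c(i)$, from every state at which the strictest confinement can stop the growth of infections. The health cost $c$ is an arbitrary non-negative, locally bounded, lower semicontinuous function of the prevalence. The price $\lambda$ of confinement obeys monotonicity and convexity conditions that hold, for instance, for $\lambda=1$ and $\lambda=s+i$. The value is the infimum, over two real parameters, of an explicit integral. The associated policies first wait and then keep the prevalence non-increasing, at levels found by minimizing an index along the orbits of strict confinement. Under a strict form of the conditions on $\lambda$, all optimal policies are of this kind. Conversely, every policy that waits and then keeps the prevalence non-increasing is optimal for some $c$. If health costs are counted forever, the same index yields an optimal policy with at most two waves, provided that $c(i)/i$ is non-decreasing and that $\lambda=\lambda(i)$ is bounded away from zero and satisfies the strict condition. The second wave does occur for large quadratic costs.
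\end{abstract}

\section{Introduction}

We consider the SIR model of \cite{KM} with a confinement parameter $a\in[0,\oa]$ that reduces the contact rate. The prevalence $i$ must stay below a level $i^*$, which stands for the capacity of intensive care units (ICU). If only confinement is charged, and at a constant price, the best policy is \emph{greedy}: it acts only when the constraint forces it to \cite{MSW,AFG}. Freddi, Goreac, Li and Xu \cite{FGLX} asked which state-dependent costs preserve this conclusion. Their Hamilton--Jacobi verification argument covers the costs $\lambda(s,i)a$ for which $\lambda$ is non-decreasing in $s$ and $\lambda/i$ is non-increasing in $i$. For discontinuous costs they propose, in a discounted setting, a dual linear programming algorithm whose analysis is left open.

That verification argument requires inaction to be free of charge in the \emph{green} zone, where no confinement is needed. It therefore excludes every non-zero health cost $c(i)$. Yet such costs are how hospital congestion is usually modelled, through a fatality rate that grows with the load \cite{AAL} or rises steeply near a threshold \cite{KK}. The exact results we know of concern special functions $c$. Minimal time, that is, constant $c$, is treated in \cite{Angulo}. Linear $c$ is treated under an ICU constraint in \cite{FG}, and without one in \cite{KS}; see also the final-size problems of \cite{BDPV,BL}. For quadratic $c$, the authors of \cite{CPACO} report that no analytical solution is available, and they bound the performance of simple feedbacks instead.

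We give an explicit solution of the target problem of \cite{FGLX} for the running cost
\[\lambda(s,i)\,a+c(i),\]
where $c\geq0$ is \emph{any} locally bounded lower semicontinuous function. No convexity, monotonicity or continuity of $c$ is needed. The price $\lambda$ is smooth and satisfies the two conditions of \cite{FGLX} recalled above, together with two second-order conditions which are void when $\lambda$ does not depend on $s$. The initial state is any one at which the control $\oa$ brings the reproduction number down to at most one. Theorem \ref{ThMain} expresses the value as a two-parameter infimum of an explicit integral and gives the corresponding policies. When $\partial_i(\lambda/i)<0$, it also answers the inverse question: a policy is optimal for some health cost if and only if it waits and then keeps the prevalence non-increasing until the green zone is reached. For prices $\lambda(i)$, the monotonicity of $\lambda(i)/i$ cannot be dropped (Proposition \ref{PropSharp}).

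The second part of the paper counts health costs over the whole epidemic. If the cost per case $c(i)/i$ is non-decreasing and the price depends on $i$ only (Assumption \ref{Ass2}), the same index gives an optimal policy, and this policy produces at most two waves (Theorem \ref{ThInf}). For large quadratic costs and small initial prevalence, a second wave is unavoidable at the optimum.

Our starting point, writing the cost as a line integral, is Miele's method \cite{Miele}, which is applied to epidemics in \cite{MR}. That method compares two curves when a certain density has constant sign between them. For general $c$ the density is a distribution with no sign pattern, and we use two other arguments. The first merges two consecutive confinement periods into one, in the spirit of the pooling of adjacent violators in isotonic regression \cite{Ayer}. The second minimizes the cost separately on each orbit of strict confinement, in the spirit of Krotov's pointwise minimization \cite{Krotov}, and shows that the minimizers always form an admissible trajectory. The integration by parts behind this last fact is the one used for the interval dominance order in \cite{QS}.

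We do not treat discounting, nor models that are nonlinear in the control, such as those of \cite{AAL,CPACO}. If the infections initially grow even under $\oa$, our formula applies from the moment this ceases to be so. The preceding stretch is described only for a constant price and a smooth convex $c$ (Proposition \ref{PropFar}).

Section \ref{Sec2} describes trajectories as graphs over the susceptible variable. Section \ref{Sec3} introduces the index, develops the pooling argument and proves the main theorem. Section \ref{Sec4} deals with the infinite horizon. Two sharpness results are proved in the Appendix.

Throughout, $\mathbf 1$ denotes an indicator function, l.s.c.\ means lower semicontinuous, and policies that agree almost everywhere are identified. A function of time is \emph{unimodal} if it is first non-decreasing and then non-increasing, either phase being possibly absent.

\section{Controlled SIR systems: orbits and profiles}\label{Sec2}

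\subsection{The dynamics}
Let $\beta,\gamma,i^*>0$ and $\oa\in(0,1)$. A policy is a Borel function $a:[0,\infty)\to[0,\oa]$. It drives the system
\begin{equation}\label{SIR}
\dot s=-\beta(1-a)si,\qquad \frac{di}{dt}=\big(\beta(1-a)s-\gamma\big)i,
\end{equation}
from an initial state with $s_0>0$ and $0<i_0\leq i^*$. The normalization $s+i\leq1$ is preserved by the flow and plays no role. We set
\[\rho:=\frac\gamma\beta,\qquad \orho:=\frac{\rho}{1-\oa},\qquad h(s):=1-\frac\rho s,\qquad w(s):=\frac{s}{\orho-s}\quad(s<\orho),\]
\[u(s,i):=s+i-\rho\log s,\qquad v(s,i):=s+i-\orho\log s.\]
Along \eqref{SIR},
\begin{equation}\label{uv}
\dot u=-\gamma ia\leq0,\qquad \dot v=\gamma i\,\frac{\oa-a}{1-\oa}\geq0,\qquad \frac{d}{dt}(s+i)=-\gamma i .
\end{equation}
Thus $u$ is constant on \emph{free arcs} ($a=0$) and $v$ is constant on \emph{strict arcs} ($a=\oa$). On a \emph{plateau}, $i$ is constant and $a=h(s)$. Plateaus are possible exactly for $\rho\leq s\leq\orho$.

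\subsection{The green zone}
Let $\Gamma(s):=i^*-\int_\rho^sh$ describe the free orbit through $(\rho,i^*)$. It decreases on $[\rho,\infty)$, and $\Gamma^{-1}$ denotes the inverse of this branch. The green zone consists of the states from which $a\equiv0$ respects the constraint. By the conservation of $u$ (cf.\ \cite{AFG}), it is
\[\cG=\{(s,i):\ 0<i\leq i^*,\ \ s\leq\rho\ \text{ or }\ i\leq\Gamma(s)\}.\]
We always assume that $(s_0,i_0)\notin\cG$. A policy is \emph{admissible} if the first time $\tau$ at which the state belongs to $\cG$ is finite and $i\leq i^*$ on $[0,\tau]$. Until Section \ref{Sec4}, we put $a=0$ after $\tau$. The trajectory then follows $\Gamma$ up to $(\rho,i^*)$.

\subsection{Profiles}\label{SecProf}
Unless otherwise stated, we assume that
\begin{equation}\label{strip}
s_0\leq\orho,\qquad\text{that is,}\qquad \beta(1-\oa)s_0\leq\gamma .
\end{equation}
Since $s$ is strictly decreasing, a trajectory is a graph $i=y(s)$, \emph{travelled from right to left}.

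\begin{definition}
A profile is a Lipschitz function $y:[\rho,s_0]\to(0,i^*]$ with $y(s_0)=i_0$, $y(\rho)=i^*$ and
\begin{equation}\label{slope}
\frac\rho s-1\leq y'(s)\leq\frac{\orho}{s}-1\quad\text{a.e.}
\end{equation}
For $\delta>0$, the set of profiles with $y\geq\delta$ is denoted by $\cP_\delta$.
\end{definition}

The relation $1-a=\rho/(s(1+y'))$ is a bijection between admissible policies and profiles, and we identify the two. Every profile lies between $\Gamma$ and the free orbit $F(s):=i_0+\int_s^{s_0}h$. The difference $y-\Gamma$ is non-decreasing, so it vanishes exactly on an interval $[\rho,e(y)]$, and $e(y)=s(\tau)$. Condition \eqref{slope} is stable under maxima and minima. By \eqref{strip}, constants satisfy it on $[\rho,s_0]$.

\begin{definition}
A descent is an arc of positive length along which the prevalence is non-increasing in time, i.e., $y$ is non-decreasing in $s$. A profile $y$ waits and descends if, for some $p\in(e(y),s_0]$, it is free on $[p,s_0]$ and is a descent on $[e(y),p]$. Its peak is then $y(p)$, and its exit level is $y(e(y))$. These profiles form the set $\cS$, and $\cS_\delta:=\cS\cap\cP_\delta$.
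\end{definition}

The set $\cS_\delta$ is compact for the uniform norm, and $e$ is continuous on it. Indeed, let $y_n\in\cS_\delta$ converge to $y$, with $p_n\to p$ and $e(y_n)\to e'$. Then $y$ equals $F$ on $[p,s_0]$, is non-decreasing on $[e',p]$ and equals $\Gamma$ on $[\rho,e']$. As $F>\Gamma$ and $\Gamma$ is strictly decreasing, we get $e'<p$ and $e(y)=e'$.

\section{Optimality of index policies}\label{Sec3}

\subsection{The control problem}

\begin{problem}\label{P1}
Minimize, over the admissible policies,
\[J:=\int_0^\tau\big[\lambda(s(t),i(t))\,a(t)+c(i(t))\big]dt .\]
The infimum is denoted by $V(s_0,i_0)$.
\end{problem}

This is Problem 1 of \cite{FGLX}, with the boundary of $\cG$ included in the target. We use the costs per case
\[A(s,i):=\frac{\lambda(s,i)}{\gamma i},\qquad D(i):=\frac{c(i)}{\gamma i}.\]

\begin{assumption}\label{Ass1}
Unless otherwise stated, the following conditions hold.
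\begin{itemize}
\item[i.] The function $c:(0,i^*]\to[0,\infty)$ is l.s.c.\ and locally bounded, and $\lambda\geq0$ is of class $C^2$ on $(0,\infty)\times(0,i^*]$.
\item[ii.] One has $\partial_sA\geq0$, $\partial_iA\leq0$, $\partial^2_{ss}A\geq0$ and $\partial^2_{si}A\leq0$.
\end{itemize}
\end{assumption}

\begin{remark}
The first two inequalities are those of \cite[Example 2]{FGLX}. All four hold for sums of products $\lambda_1(s)\lambda_2(i)$ of non-negative $C^2$ functions with $\lambda_1$ convex and non-decreasing and $\lambda_2(i)/i$ non-increasing. The prices $1$, $s+i$ and $i^\nu$ with $0\leq\nu<1$ satisfy, in addition, the strict condition $\partial_iA<0$.
\end{remark}

Define
\[k:=\partial_sA-h\,\partial_iA,\qquad L(s,\eta):=D(\eta)+\int_\eta^{i^*}k(s,\xi)\,d\xi .\]
Since $\partial_sk=\partial^2_{ss}A-h\,\partial^2_{si}A-h'\partial_iA$, Assumption \ref{Ass1} ii.\ implies that
\begin{equation}\label{kmon}
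k\ \text{ is non-negative and non-decreasing in $s$, for } s\geq\rho .
\end{equation}

\begin{lemma}\label{LemCost}
Under Assumption \ref{Ass1} i., the integral of the running cost along an arc $i=y(s)$, $s''\leq s\leq s'$, is the sum of $\int_{s''}^{s'}L(s,y(s))ds$ and of a continuous function of the two endpoints. In particular, there is a constant $C$ such that, for all profiles,
\begin{equation}\label{star}
J(y)=C+\int_\rho^{s_0}L(s,y(s))\,ds-\int_\rho^{e(y)}D(\Gamma(s))\frac\rho s\,ds .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{uv}, the cost of the arc is
\begin{equation}\label{line}
\int_{s''}^{s'}\big[A(s,y)(h+y')+D(y)(1+y')\big]ds .
\end{equation}
Put $B(s,\eta):=\int_{i^*}^\eta(A(s,\xi)+D(\xi))d\xi$. The integrand equals $\frac{d}{ds}B(s,y(s))+A(s,i^*)h(s)+L(s,y(s))$ almost everywhere, which gives the first assertion. For \eqref{star}, apply it on $[\rho,s_0]$ and subtract the cost of the final free arc, which is not charged.
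\end{proof}

On an interval $[\delta,i^*]$ we shall approximate $D$ by $D_n(\eta):=\min_{\xi\in[\delta,i^*]}\{D(\xi)+n|\xi-\eta|\}$. These functions are non-negative and Lipschitz, and they increase pointwise to $D$.

\subsection{The index}\label{SecIndex}
Given $y_1\in[i_0,i^*]$ and $y_2\in(0,y_1]$, let $p\in(\rho,s_0]$ solve $F(p)=y_1$, and set
\[e:=\Gamma^{-1}(y_2),\qquad v_1:=v(p,y_1),\qquad v_2:=v(e,y_2).\]
Let $\Pi$ be the set of pairs $(y_1,y_2)$ for which $e\leq p$ and $v_1\leq v_2$. By \eqref{uv}, the peak and the exit level of any element of $\cS$ form such a pair. The greedy policy corresponds to $(i^*,i^*)$.

Fix $(y_1,y_2)\in\Pi$. For $(v,\eta)$ in the rectangle $[v_1,v_2]\times[y_2,y_1]$, let $S(v,\eta)\in[e,p]$ be the solution of
\[S-\orho\log S=v-\eta ,\]
and let $W:=w(S)$, which is finite for $v>v_1$. One has
\begin{equation}\label{SW}
\partial_\eta S=-\partial_vS=W,\qquad \partial_\eta\log W=w'(S).
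\end{equation}

In the coordinates $(v,\eta)$, a descent from $(p,y_1)$ to $(e,y_2)$ is a curve from $(v_1,y_1)$ to $(v_2,y_2)$ along which $v$ does not decrease and $\eta$ does not increase. It is thus the graph of a non-increasing function $\eta(v)$, completed by vertical segments, which are strict arcs. Conversely, along any such curve $v-\eta$ increases and $|\Delta\eta|\leq\Delta(v-\eta)$. Hence $S$ decreases and the curve is a graph $y(s)$ with $0\leq y'\leq\orho/s-1$. As $e\geq\rho$, it satisfies \eqref{slope}.

\begin{definition}
For $v_1<v\leq v_2$ and $y_2\leq\eta\leq y_1$, the index is
\begin{equation}\label{Phi}
\Phi(v,\eta):=W(v,\eta)D(\eta)+\int_\eta^{y_1}W(v,\xi)\Big[w'\big(S(v,\xi)\big)D(\xi)+k\big(S(v,\xi),\xi\big)\Big]d\xi .
\end{equation}
It is l.s.c.\ in $\eta$. Its least minimizer on $[y_2,y_1]$ is denoted by $\hat\eta(v)$.
\end{definition}

\begin{lemma}\label{LemIndex}
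The function $\hat\eta$ is non-increasing. It therefore defines an element of $\cS$ with peak $y_1$ and exit level $y_2$, called the index policy. Among all such elements, the index policy has the least cost, namely
\begin{equation}\label{U}
\begin{split}
U(y_1,y_2):={}&\int_p^{s_0}D(F(s))\frac\rho s\,ds+\int_q^pA(s,y_1)h(s)\,ds\\
&+\int_e^q\big[\oa A(s,\Lambda(s))+D(\Lambda(s))\big]\frac{\orho}{s}\,ds+\int_{v_1}^{v_2}\min_{y_2\leq\eta\leq y_1}\Phi(v,\eta)\,dv,
\end{split}
\end{equation}
where $q:=S(v_2,y_1)$ and $\Lambda(s):=v_2-s+\orho\log s$. If $\partial_iA<0$, it is the only one with this cost.
\end{lemma}

\begin{proof}
Suppose first that $D$ is Lipschitz. By \eqref{SW},
\begin{equation}\label{dPhi}
\partial_\eta\Phi=W\,\big(D'(\eta)-k(S,\eta)\big)=W\,\partial_\eta L(S,\eta).
\end{equation}
Let $v_1<v<v'\leq v_2$ and put
\[\theta(\xi):=\frac{W(v',\xi)}{W(v,\xi)},\qquad E(\xi):=W(v',\xi)\big[k(S(v,\xi),\xi)-k(S(v',\xi),\xi)\big].\]
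We have $S(v',\xi)<S(v,\xi)$. Hence $E\geq0$ by \eqref{kmon}, and $\theta'\leq0$ by \eqref{SW} and the convexity of $w$. Moreover, \eqref{dPhi} gives $\partial_\eta\Phi(v',\cdot)=\theta\,\partial_\eta\Phi(v,\cdot)+E$. For $\eta<\eta'$ and $X(\xi):=\Phi(v,\xi)-\Phi(v,\eta)$, integration by parts yields
\begin{equation}\label{IDO}
\Phi(v',\eta')-\Phi(v',\eta)=\theta(\eta')X(\eta')-\int_\eta^{\eta'}\theta'X\,d\xi+\int_\eta^{\eta'}E\,d\xi .
\end{equation}
No derivative of $D$ appears here, so \eqref{IDO} passes from $D_n$ to a general $D$ by bounded convergence.

Take $\eta=\hat\eta(v)$. Then $X\geq0$, so $\Phi(v',\eta')\geq\Phi(v',\eta)$ for all $\eta'>\eta$. This proves $\hat\eta(v')\leq\hat\eta(v)$. If $\partial_iA<0$, then $E>0$ and every minimizer at $v'$ is at most $\hat\eta(v)$. In that case the minimizer is unique for all but countably many $v$.

Next, let $y\in\cS$ have peak $y_1$ and exit level $y_2$, its descent being described by $\eta(v)$. Let $y^\sharp$ be the highest such profile. It has a plateau at $y_1$ on $[q,p]$ and follows the strict arc $\Lambda$ on $[e,q]$. For Lipschitz $D$, formula \eqref{star}, the substitution $s=S(v,\xi)$ and \eqref{dPhi} give
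\begin{equation}\label{diff}
J(y)-J(y^\sharp)=-\iint_{\{y(s)<\xi<y^\sharp(s)\}}\partial_\eta L(s,\xi)\,ds\,d\xi=\int_{v_1}^{v_2}\big[\Phi(v,\eta(v))-\Phi(v,y_1)\big]dv .
\end{equation}
The indices built from the $D_n$ are bounded by a fixed multiple of $W(v,y_1)$, whose integral over $(v_1,v_2)$ is $p-q$. By dominated convergence, the two outer members of \eqref{diff} are equal for general $D$ too. The last integral is least exactly when $\eta(v)$ minimizes $\Phi(v,\cdot)$ for almost every $v$.

Finally, by \eqref{line}, $J(y^\sharp)$ is the sum of the first three terms of \eqref{U} and of $(p-q)D(y_1)=\int_{v_1}^{v_2}\Phi(v,y_1)dv$. This gives \eqref{U}.
\end{proof}

\subsection{A pooling argument}
It remains to show that nothing is gained outside $\cS$. We call a profile \emph{finite} if $[e(y),s_0]$ splits into finitely many intervals that are, alternately, free arcs and descents. The last one in time is a descent, because $u$ is constant on free arcs.

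\begin{lemma}\label{LemPool}
Let $D$ be Lipschitz on $[\delta,i^*]$, and let $y\in\cP_\delta$ be a finite profile with at least two descents. Then there is a finite profile in $\cP_\delta$ with one descent fewer and no greater cost.
\end{lemma}

\begin{proof}
\emph{Step 1: the competitors.} Let $[r_0,p]$ and $[e,r_1]$, with $e=e(y)$, be the last two descents. The free arc $[r_1,r_0]$ between them rises from $m:=y(r_0)$ to $M:=y(r_1)$. Let $\alpha(\eta)$ be the abscissa at which it passes the level $\eta$. Let $F_p(s):=y(p)+\int_s^ph$ be the free orbit through $(p,y(p))$, so that $y\leq F_p$ on $[\rho,p]$. For $\eta\in[m,M]$, define
\[
y_\eta:=\begin{cases}
y&\text{on }[p,s_0],\\
\max\{y,\min\{\eta,F_p\}\}&\text{on }[\alpha(\eta),p],\\
\max\{\Gamma,\min\{\eta,y\}\}&\text{on }[\rho,\alpha(\eta)].
\end{cases}
\]
The pieces match and satisfy \eqref{slope}, so $y_\eta\in\cP_\delta$. Starting from $p$, this profile descends along $y$ to the level $\eta$ if $\eta\leq y(p)$, and rises freely to that level otherwise. It then stays at $\eta$ until it meets $\Gamma$ or the last descent of $y$. Hence $y_\eta$ is finite and has one descent fewer than $y$.

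\emph{Step 2: their costs.} For $\xi\in(m,M)$, set
\[
g(\xi):=\begin{cases}\min\{s\in[r_0,p]:y(s)\geq\xi\},&\xi\leq y(p),\\ F_p^{-1}(\xi),&\xi>y(p),\end{cases}
\qquad
b(\xi):=\begin{cases}\max\{s\in[e,r_1]:y(s)\leq\xi\},&\xi\geq y(e),\\ \Gamma^{-1}(\xi),&\xi<y(e).\end{cases}
\]
Then $b<\alpha<g$. Let $\zeta(\xi):=1/h(b(\xi))-1$ for $\xi<y(e)$, and $\zeta(\xi):=0$ otherwise. This function is non-negative, and it is integrable because $(\Gamma^{-1})'=-1/h(\Gamma^{-1})$.

The region where $y_\eta$ lies above $y$ has horizontal sections $(\alpha(\xi),g(\xi))$ for $m<\xi<\eta$. The region where it lies below $y$ has sections $(b(\xi),\alpha(\xi))$ for $\eta<\xi<M$. Also, $e(y_\eta)=\Gamma^{-1}(\min\{\eta,y(e)\})$, so the last integral in \eqref{star} increases by $\int_\eta^MD\zeta$. Therefore $J(y_\eta)-J(y)=\chi(\eta)+\psi(\eta)$, where
\[
\chi(\eta):=\int_m^\eta\!\int_{\alpha(\xi)}^{g(\xi)}\partial_\eta L(s,\xi)\,ds\,d\xi,\qquad
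\psi(\eta):=-\int_\eta^M\bigg[\int_{b(\xi)}^{\alpha(\xi)}\partial_\eta L(s,\xi)\,ds+D(\xi)\zeta(\xi)\bigg]d\xi .
\]

\emph{Step 3: comparison of the sections.} Put $\ell_1:=g-\alpha$, $\ell_2:=\alpha-b$ and $\kappa:=\ell_2/\ell_1$. By \eqref{kmon}, $\partial_\eta L=D'-k$ is non-increasing in $s$. Its mean over $(b,\alpha)$ is thus at least its mean over $(\alpha,g)$, that is,
\begin{equation}\label{psichi}
\psi'\geq\kappa\chi'+D\zeta\quad\text{a.e.}
\end{equation}

The function $\ell_1$ is non-decreasing. Below $y(p)$, this holds because $g$ is non-decreasing and $\alpha$ is decreasing. At $y(p)$, the function $g$ can only jump upwards. Above $y(p)$, we have $\ell_1'=1/h(\alpha)-1/h(g)\geq0$.

Similarly, $\ell_2$ is non-increasing above $y(e)$ and can only jump downwards at $y(e)$. Below $y(e)$, we have $\ell_2'=1/h(b)-1/h(\alpha)\leq\zeta$, since $h<1$. For $\xi<\xi'$ it follows that
\[\kappa(\xi')-\kappa(\xi)\leq\frac{\ell_2(\xi')-\ell_2(\xi)}{\ell_1(\xi')}\leq\int_\xi^{\xi'}\frac{\zeta}{\ell_1}.\]
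Hence $\kappa$ has locally bounded variation on $(m,M)$ and, as measures,
\begin{equation}\label{dkappa}
d\kappa\leq\frac{\zeta}{\ell_1}\,d\xi .
\end{equation}

\emph{Step 4: choice of the level.} Let $\eta_0$ minimize $\chi$ on $[m,M]$. Then $\chi(\eta_0)\leq\chi(m)=0$, and it suffices to prove $\psi(\eta_0)\leq0$. We may assume $\eta_0<M$. Put $X:=\chi-\chi(\eta_0)$. Using $k\geq0$, then $D\geq0$ and the monotonicity of $\ell_1$, we get, for $\eta_0<\eta<M$,
\begin{equation}\label{Xbound}
0\leq X(\eta)\leq\int_{\eta_0}^\eta D'\ell_1\,d\xi\leq D(\eta)\ell_1(\eta).
\end{equation}
Since $\partial_\eta L$ is bounded, we also have $X(\eta)=O\big((\eta-\eta_0)\ell_1(\eta)\big)$. Thus $\kappa X\to0$ as $\eta\downarrow\eta_0$, while $\kappa X\geq0$ everywhere. Integration by parts, \eqref{dkappa} and \eqref{Xbound} now give
\[\int_{\eta_0}^M\kappa X'\,d\xi\geq-\int_{\eta_0}^MX\frac{\zeta}{\ell_1}\,d\xi\geq-\int_{\eta_0}^MD\zeta\,d\xi .\]
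By \eqref{psichi}, $-\psi(\eta_0)=\int_{\eta_0}^M\psi'\geq0$. Therefore $J(y_{\eta_0})\leq J(y)$.
\end{proof}

\begin{proposition}\label{PropRed}
If $\cP_\delta\neq\emptyset$, then $J$ attains its minimum over $\cP_\delta$ at an element of $\cS_\delta$. If $\partial_iA<0$, every minimizer belongs to $\cS_\delta$.
\end{proposition}

\begin{proof}
Suppose first that $D$ is Lipschitz, and let $y\in\cP_\delta$. On each cell of a partition of $[e(y),s_0]$, replace $y$ by a plateau followed by a free or a strict arc, keeping the endpoints. This is possible by \eqref{strip} and \eqref{slope}. We obtain a finite profile in $\cP_\delta$ which first meets $\Gamma$ in the cell adjacent to $e(y)$. As the mesh tends to zero, these profiles converge uniformly to $y$, and their costs converge to $J(y)$ by \eqref{star}. Repeated use of Lemma \ref{LemPool} turns each of them into an element of $\cS_\delta$ of no greater cost. As $J$ is continuous on the compact set $\cS_\delta$, the first assertion follows in this case.

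For general $D$, let $J_n$ be the cost associated with $D_n$. Then $J_n\uparrow J$ pointwise. Let $z_n\in\cS_\delta$ minimize $J_n$ over $\cP_\delta$, and let $z\in\cS_\delta$ be the limit of a subsequence. Along this subsequence, for every $l$,
\[J_l(z)=\lim_nJ_l(z_n)\leq\liminf_nJ_n(z_n)\leq\inf_{\cP_\delta}J .\]
Letting $l\to\infty$ shows that $z$ is a minimizer.

Finally, assume $\partial_iA<0$ and let $y^\circ$ be any minimizer. For $\varepsilon>0$, it is the unique minimizer over $\cP_\delta$ of
\[J^\varepsilon(y):=J(y)+\varepsilon\int_\rho^{s_0}h(s)\big(y(s)-y^\circ(s)\big)^2ds .\]
This functional has the form \eqref{star}, with $k$ replaced by $k^\varepsilon(s,\eta):=k(s,\eta)-2\varepsilon h(s)(\eta-y^\circ(s))$. On $[\rho,s_0]\times[\delta,i^*]$ we have $k\geq d\,h$ and $\partial_sk\geq d$ for some $d>0$. Since $y^\circ$ is Lipschitz, $k^\varepsilon$ is continuous and satisfies \eqref{kmon} on this rectangle when $\varepsilon$ is small. No other property of $k$ was used in Lemma \ref{LemPool} or in the two preceding paragraphs. Hence $J^\varepsilon$ has a minimizer in $\cS_\delta$, and this minimizer is $y^\circ$.
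\end{proof}

\subsection{The value function and the optimal policies}

\begin{theorem}\label{ThMain}
Let Assumption \ref{Ass1} hold, and let $(s_0,i_0)\notin\cG$ with $s_0\leq\orho$.
\begin{enumerate}
\item With $U$ given by \eqref{Phi} and \eqref{U}, the value of Problem \ref{P1} is
\[V(s_0,i_0)=\inf_{(y_1,y_2)\in\Pi}U(y_1,y_2).\]
The index policy of any minimizing pair is optimal.
\item The infimum is attained if $\lambda+c$ is bounded away from zero on $[\rho,s_0]\times(0,i^*]$.
\item If $\partial_iA<0$, every optimal policy is the index policy of a minimizing pair. In particular, it waits and descends.
\item Conversely, for the given $\lambda$, every policy that waits and descends is optimal for some continuous $c\geq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every profile belongs to some $\cP_\delta$. Assertions 1 and 3 therefore follow from Proposition \ref{PropRed} and Lemma \ref{LemIndex}.

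For assertion 2, consider $y\in\cS$ with exit level $y_2\leq i^*/2$. During its descent, $a\geq h(s)\geq h(\Gamma^{-1}(i^*/2))>0$, so the running cost has a positive lower bound independent of $y$. Since $di/dt\geq-\gamma i$, the descent lasts at least $\gamma^{-1}\log(i_0/y_2)$. Thus $J(y)\to\infty$ as $y_2\to0$. A minimizing sequence in $\cS$ consequently stays in some $\cS_\delta$, and Proposition \ref{PropRed} applies.

For assertion 4, let $y^\circ\in\cS$ descend on $[e,p]$, with exit level $y_2$. For $\eta\geq y_2$, put
\[\sigma(\eta):=\max\{s\in[e,p]:y^\circ(s)\leq\eta\},\qquad D(\eta):=\int_{y_2}^\eta k(\sigma(\xi),\xi)\,d\xi ,\]
and put $D:=0$ below $y_2$. Then $\partial_\eta L(s,\eta)=k(\sigma(\eta),\eta)-k(s,\eta)$ for $\eta>y_2$, and $\partial_\eta L\leq0$ for $\eta<y_2$. We use \eqref{kmon} on three intervals.
\begin{itemize}
\item For $s\in[e,p]$, the function $L(s,\cdot)$ is non-increasing below $y^\circ(s)$ and non-decreasing above it.
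\item For $s\geq p$, it is non-increasing, and $y^\circ(s)=F(s)$ is the largest value a profile can take.
\item For $s\leq e$, it is non-decreasing above $y_2$, and $y^\circ(s)=\Gamma(s)\geq y_2$ is the least value a profile can take.
\end{itemize}
So $y^\circ$ minimizes the first integrand of \eqref{star} at every $s$. It also maximizes the second integral, because $D(\Gamma(s))=0$ for $s>e$. Hence it is optimal for $c(i):=\gamma iD(i)$.
\end{proof}

\begin{example}
\begin{enumerate}
\item If $c=0$, then \eqref{star} and $k\geq0$ show that the highest profile, $\min\{F,i^*\}$, is optimal. This is the greedy policy. Its cost $U(i^*,i^*)=\int_\rho^pA(s,i^*)h(s)ds$ is the one computed in \cite[Lemma 1]{FGLX}.
\item Let $\lambda=1$ and let the cost per case $D$ be an l.s.c.\ step function, as for a hospital system with several tiers of capacity. By \eqref{dPhi}, $\Phi(v,\cdot)$ is strictly decreasing on each interval where $D$ is constant. So $\hat\eta(v)$ is either $y_1$ or a threshold. Every optimal descent is a finite staircase of plateaus at such levels and strict arcs.
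\item Let $\lambda=1$ and $c\in C^1$. By \eqref{dPhi}, whenever $y_2<\hat\eta(v)<y_1$, the corresponding state satisfies $ic'(i)-c(i)=1-\rho/s$. This set may have many branches, some of them too steep to be followed. The index decides which branch is used, and when to pass to another one by strict confinement.
\end{enumerate}
\end{example}

For prices that depend on $i$ only, the monotonicity of $\lambda(i)/i$ is needed at every level that occurs outside $\cG$ in the region $s<\orho$. The proof is given in Appendix \ref{A1}.

\begin{proposition}\label{PropSharp}
Let $\lambda=\lambda(i)\geq0$ be of class $C^2$. Suppose that $A'(\eta_0)>0$ at a state $(s_0,\eta_0)\notin\cG$ with $s_0<\orho$ and $\eta_0<i^*$. Then there are $i_0$, arbitrarily close to $\eta_0$, and a bounded l.s.c.\ cost $c\geq0$ such that no policy with unimodal prevalence on $[0,\tau]$ is optimal from $(s_0,i_0)$.
\end{proposition}

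We end this section with the initial states excluded by \eqref{strip}. The following local rule is the classical consequence of \cite{Miele}.

\begin{lemma}\label{LemLoc}
Let $c\in C^1$ and $K:=k-D'$. Suppose that a trajectory with $i\leq i^*$ minimizes the cost between any two of its points near a time $t>0$. If $K<0$ at time $t$, then near $t$ the control equals $\oa$ and then $0$. If $K>0$ and $i(t)<i^*$, it equals $0$ and then $\oa$. In both cases one of the two arcs may be absent.
\end{lemma}

\begin{proof}
Among the graphs satisfying \eqref{slope} with two given nearby endpoints, the lowest is a strict arc followed by a free arc. The highest is a free arc followed by a strict arc. Since $\partial_\eta L=-K$, Lemma \ref{LemCost} gives the conclusion.
\end{proof}

\begin{proposition}\label{PropFar}
Let Assumption \ref{Ass1} hold with $\partial_iA<0$, and consider an optimal policy from a state with $s_0>\orho$.
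\begin{enumerate}
\item The prevalence is unimodal on $[0,\tau]$. If $s$ reaches $\orho$ before $\tau$, the policy is an index policy from then on.
\item If $\lambda=1$ and $c$ is convex and of class $C^1$, then, while $s>\orho$ and $t<\tau$, the control takes successively the values $0,\oa,0$, some of these arcs being possibly absent.
\end{enumerate}
\end{proposition}

\begin{proof}
While $s>\orho$, the prevalence is strictly increasing. The rest of the policy is optimal from the state then reached, so Theorem \ref{ThMain} gives assertion 1. In assertion 2, $\gamma i^2K=h(s)+c(i)-ic'(i)$ is strictly decreasing in time while $s>\orho$. Thus $K$ changes sign at most once, from positive to negative, and Lemma \ref{LemLoc} applies.
\end{proof}

\section{Health costs beyond the green zone}\label{Sec4}

Problem \ref{P1} does not charge the infections that occur after the green zone is reached, although the prevalence may then rise again. We now charge them.

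\begin{problem}\label{P2}
Minimize $\int_0^\infty[\lambda(i(t))a(t)+c(i(t))]dt$ over the policies such that $i(t)\leq i^*$ for all $t\geq0$. The infimum is denoted by $V_\infty(s_0,i_0)$.
\end{problem}

\begin{assumption}\label{Ass2}
The price $\lambda=\lambda(i)$ is of class $C^2$ on $(0,i^*]$, with $\inf\lambda>0$ and $A'<0$. The function $c:(0,i^*]\to[0,\infty)$ is l.s.c., and $c(i)/i$ is non-decreasing.
\end{assumption}

This implies Assumption \ref{Ass1}. It allows any non-decreasing l.s.c.\ fatality rate, including sigmoidal and discontinuous ones, so $c$ need not be convex.

For $j\in(0,i^*]$, let $\Gamma_j(s):=j-\int_\rho^sh$. Define $\Pi_j$, $U_j$ and the index policies as in Section \ref{SecIndex}, with $\Gamma_j$ in place of $\Gamma$. Let $R(j,T)$ be the total cost of the policy $\oa\mathbf 1_{[0,T]}$ started at $(\rho,j)$.

\begin{theorem}\label{ThInf}
Let Assumption \ref{Ass2} hold, and let $(s_0,i_0)\notin\cG$ with $s_0\leq\orho$. Then
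\[V_\infty(s_0,i_0)=\min\bigg\{U_j(y_1,y_2)+\int_\rho^{\Gamma_j^{-1}(y_2)}D(\Gamma_j(s))\frac\rho s\,ds+R(j,T)\bigg\},\]
the minimum being taken over $j\in(0,i^*]$, $(y_1,y_2)\in\Pi_j$ and $T\geq0$, with $T=0$ unless $y_2=j$. The corresponding optimal policy waits, follows an index descent, prolongs it by a strict arc if $T>0$, and then lifts the confinement for good. It produces at most two waves: the prevalence is unimodal up to the release and unimodal after it.
\end{theorem}

\begin{proof}
The greedy policy has finite cost. Every policy of finite cost satisfies $\int_0^\infty a<\infty$. While $s\geq\rho$, one has $\frac{d}{dt}\log i\geq-\gamma a$, so $i$ has a positive lower bound depending only on a bound for the cost. By \eqref{uv}, the state then reaches a point $(\rho,j)$ in finite time.

\emph{Step 1: after $(\rho,j)$.} The prevalence now decreases strictly to $0$, so the trajectory is a graph $s=\sigma(\eta)$, $0<\eta\leq j$. Write $u(\eta)$ for $u(\sigma(\eta),\eta)$. By \eqref{uv}, the remaining cost is
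\begin{equation}\label{tail}
\int_0^jA(\eta)\,du(\eta)+\int_0^jD(\eta)\,d(\sigma(\eta)+\eta),
\end{equation}
where both integrators are non-decreasing. For $s<\rho$, the functions $u$ and $v$ are decreasing in $s$. As $v$ does not decrease in time, the strict orbit from $(\rho,j)$ has, at each level, the largest $s$ and hence the least value $u_{\oa}(\eta)$ of $u$. Moreover, $u_{\oa}(0+)<u(0+)$, because $a\not\equiv\oa$.

Follow that orbit until $u$ equals $u(0+)$, which takes a finite time $T$, and then release. The new trajectory has $\tilde u=\max\{u_{\oa},u(0+)\}\leq u$, hence $\tilde\sigma\geq\sigma$, with equality at $0+$ and at $j$. The first measure in \eqref{tail} is thus moved to higher levels and the second one to lower levels, their masses being unchanged. As $A$ is decreasing and $D$ is non-decreasing, $R(j,T)$ does not exceed \eqref{tail}.

\emph{Step 2: existence.} By Step 1, a minimizing sequence can be described by durations $T_n$ and by graphs on $[\rho,s_0]$. The $T_n$ are bounded, and the graphs satisfy \eqref{slope} and take values in a fixed interval $[\delta,i^*]$. A subsequence converges. The cost before $s=\rho$ is l.s.c.\ by Lemma \ref{LemCost} and Fatou's lemma, and $R$ is l.s.c.\ by Fatou's lemma. So an optimal policy exists. We fix its parameters $j$ and $T$.

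\emph{Step 3: before $(\rho,j)$.} We must minimize $\int_\rho^{s_0}L(s,y(s))ds$ over the profiles defined with $y(\rho)=j$, and with $\Gamma_j$ in place of $\Gamma$. The last term of \eqref{star} is now absent. Steps 1 and 2 in the proof of Lemma \ref{LemPool} remain valid with $\zeta=0$. In Step 3 of that proof, use instead
\[\ell_1:=\int_\alpha^gh\,ds=u(g,\xi)-u(\alpha,\xi),\qquad \ell_2:=\int_b^\alpha h\,ds=u(\alpha,\xi)-u(b,\xi).\]
The quantity $u(\alpha(\xi),\xi)$ is constant, while $u(g(\xi),\xi)$ and $u(b(\xi),\xi)$ are non-decreasing by \eqref{uv}. Hence $\ell_1$ is non-decreasing and $\kappa=\ell_2/\ell_1$ is non-increasing.

If $D$ is Lipschitz and non-decreasing, then $\partial_\eta L/h=A'+D'/h$ is non-increasing in $s$. Comparing its $h$-weighted means gives $\psi'\geq\kappa\chi'$. With $\eta_0$ and $X\geq0$ as in Step 4 of that proof, we again have $\kappa X\to0$ at $\eta_0$, since $\partial_\eta L/h$ is bounded for $s\geq r_1>\rho$. Therefore $-\psi(\eta_0)\geq\int_{\eta_0}^M\kappa X'\geq0$, and Lemma \ref{LemPool} holds for the present cost.

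The approximations $D_n$ are non-decreasing when $D$ is. The first two paragraphs of the proof of Proposition \ref{PropRed} thus give an optimal profile that waits and descends. By Lemma \ref{LemIndex}, its descent can be taken to be an index descent.

\emph{Step 4: $T=0$ if $y_2<j$.} Otherwise a free arc is followed by a strict arc exactly at $(\rho,j)$. Let $(u_c,v_c)$ be the values of $(u,v)$ at this corner. Since $u-v=(\orho-\rho)\log s$, the pair $(u,v)$ is a system of coordinates. For small $\varepsilon$, the trajectory runs along two sides of the rectangle $Q:=[u_c-\varepsilon,u_c]\times[v_c-\varepsilon^2,v_c]$. Replace them by the other two sides. This lowers the graph and, as $D$ is non-decreasing, changes the cost by at most
\[\iint_Qh(s)\,|A'(\eta)|\,ds\,d\eta .\]
On $Q$, the quantity $(\orho-\rho)\log(s/\rho)=(u-u_c)-(v-v_c)$ is at most $\varepsilon^2$, and it is below $-\varepsilon/3$ on half of $Q$. The integral is therefore negative for small $\varepsilon$, which contradicts optimality.

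Every choice of parameters in the statement gives a feasible policy with the displayed cost, so the formula follows. After the release the trajectory is a free arc, along which the prevalence is unimodal.
\end{proof}

The bound of two waves cannot be lowered, even for a quadratic cost. The proof is given in Appendix \ref{A2}.

\begin{proposition}\label{PropTwo}
Let $\lambda=1$ and $c(i)=\mu i^2$. Let $(s_0,i_0)\notin\cG$ satisfy $s_0<\orho$ and $i_0<\int_\rho^{s_0}ds/w(s)$. If $\mu$ is large enough, then under every optimal policy of Problem \ref{P2} the prevalence falls and later rises again.
\end{proposition}

\section{Appendix}

\subsection{Proof of Proposition \ref{PropSharp}}\label{A1}
Let $s_1:=\Gamma^{-1}(\eta_0)\in(\rho,s_0)$, and let $s^\circ$ be the point where $h$ equals its mean over $[s_1,s_0]$. For small $\delta$, the function $A$ increases on $I:=[\eta_0,\eta_0+\delta]$. Take $i_0:=\eta_0+\delta$. On $I$, set $D:=D_0-h(s^\circ)A$, where the constant $D_0$ is independent of $\delta$ and makes $D$ positive. Extend $\gamma iD(i)$ to a bounded continuous function $\tilde c\geq0$, and let $\tilde J$ be the associated cost.

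Call a profile \emph{confined} if it takes values in $I$ on $[e(y),s_0]$. In that case $s_1-O(\delta)\leq e(y)\leq s_1$. Here $L(s,\eta)=D(\eta)+h(s)(A(\eta)-A(i^*))$. Formula \eqref{star}, which does not use Assumption \ref{Ass1} ii., gives, uniformly over confined profiles,
\[\tilde J(y)=C_\delta+\int_{s_1}^{s_0}\big(h(s)-h(s^\circ)\big)A(y(s))\,ds+\int_{e(y)}^{s_1}D(\Gamma(s))\frac\rho s\,ds+O(\delta^2).\]
A confined unimodal profile starts at the top of $I$, so it is a descent. Both factors in the first integral are then non-decreasing in $s$, and Chebyshev's inequality gives $\tilde J(y)\geq C_\delta-O(\delta^2)$.

Consider the following confined profile $z$. It falls to $\eta_0$ along a strict arc and stays there until $s=s^\circ$. It then rises freely to $\eta_0+\delta$, stays there, and reaches $(s_1,\eta_0)$ along a strict arc. The three transitions have length $O(\delta)$, so
\[\tilde J(z)=C_\delta+\delta A'(\eta_0)\int_{s_1}^{s^\circ}\big(h(s)-h(s^\circ)\big)ds+O(\delta^2).\]
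The integral is negative. Fix $\delta$ so small that $z$ is strictly cheaper than every confined unimodal profile.

For $N>\sup\tilde c$, let $c_N$ equal $\tilde c$ on $I$ and $N$ elsewhere. This function is l.s.c., and $z$ still has cost $\tilde J(z)$. Suppose that, for arbitrarily large $N$, a unimodal profile $y_N$ is optimal for $c_N$. Before reaching $\cG$ it spends a time $O(1/N)$ outside $I$, so it stays within $O(1/N)$ of $I$. A subsequence converges uniformly to a profile $y$ with $e(y)\geq\limsup e(y_N)$, and $y$ is confined and unimodal. By \eqref{star} and $\tilde c\leq c_N$, we get $\tilde J(y)\leq\liminf\tilde J(y_N)\leq\tilde J(z)$. This is a contradiction.\qed

\subsection{Proof of Proposition \ref{PropTwo}}\label{A2}
Here $\gamma i^2K=h(s)-\mu i^2$. Take an optimal policy, passing through $(\rho,j)$. By Step 1 in the proof of Theorem \ref{ThInf}, we may replace its remaining part by a strict arc, possibly empty, followed by release. Since $K(\rho,j)<0$, Lemma \ref{LemLoc} shows that the control is either $0$ or $\oa$ just before $(\rho,j)$.

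Suppose that it is $\oa$. Then $j<i^*$, and the final release takes place at the end of a strict arc, at a point with $s\leq\rho$ and $i\leq j$. Advance the release so that the final value of $u$ grows by $\varepsilon$. By \eqref{uv}, this saves at least $\varepsilon/(\gamma j)+o(\varepsilon)$ in confinement. Up to a constant, the health cost is $\mu/\gamma$ times the area under the graph. It therefore grows by at most $\mu\varepsilon(\rho-s_\infty)/\gamma+o(\varepsilon)$, where $s_\infty$ is the limit of $s$. As $u$ is non-increasing,
\[j\geq\int_{s_\infty}^\rho|h|\,ds\geq\frac{(\rho-s_\infty)^2}{2\rho}.\]
Optimality thus forces $1/j\leq\mu\sqrt{2\rho j}$, that is, $\mu j\geq(\mu/(2\rho))^{1/3}$.

On the strict orbit through $(\rho,j)$, for $\rho\leq s\leq s_0$, we have $i\geq j+(s-\rho)/w(s_0)$. For large $\mu$ it follows that
\[h(s)\leq\frac{w(s_0)}{\rho}\,i<\mu j\,i\leq\mu i^2 .\]
So $K<0$ on this part of the orbit. By Lemma \ref{LemLoc}, the strict arc cannot have started at a positive time. It then passes through $(s_0,i_0)$, which gives $i_0=j+\int_\rho^{s_0}ds/w$, contrary to the hypothesis. Hence the control is $0$ just before $(\rho,j)$, and the prevalence rises there.

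It remains to show that the prevalence has fallen earlier. If it has not, $\gamma i^2K$ is strictly decreasing in time until $s=\rho$, so $K$ vanishes at most once. For $\mu\geq(i^*)^{-2}$, the inequality $K>0$ implies $i<i^*$. Lemma \ref{LemLoc} then gives $a\in\{0,\oa\}$ almost everywhere. The value $\oa$ would make the prevalence fall, because $s<\orho$. So $a=0$ until $s=\rho$, which violates the constraint since $(s_0,i_0)\notin\cG$.\qed

\end{document}
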